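# A Short Proof for the Inverse Minimum Cut Problem with Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the inverse minimum cut problem with lower and upper bounds, both bounds of every arc may be changed in order to turn a given $s$–$t$ cut into a minimum cut. Deaconu and Ciupala showed that, for a network with a feasible flow and for the unweighted $l_1$ norm, an optimum solution can be read off from one maximum flow. This paper gives a short, self-contained proof of their theorem. Apart from the classical augmenting path argument, the proof uses one observation: the difference between the capacities of two cuts is a linear function of the bounds, with coefficients $0$, $1$ and $-1$.

**Keywords:** inverse optimization; minimum cut; maximum flow; lower bounds

## 1. Introduction

An inverse optimization problem asks for the smallest change in the data that makes a prescribed solution optimal. A survey is given in [1]. For minimum cuts, the classical version allows only the capacities to change. It was solved under the $l_1$ norm by Yang et al. [2] and studied further by Zhang and Cai [3] and by Ahuja and Orlin [4,5]. Changes of both lower and upper bounds were considered for maximum flows by Deaconu [6], and for minimum cuts by Deaconu and Ciupala [7]. Following [7], we write IMCUL1 for the last problem under the unweighted $l_1$ norm.

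The main result of [7], Theorem 3, solves IMCUL1 in a network with a feasible flow. One takes any maximum flow, lowers the capacities of the forward arcs of the given cut to their flow values, and raises the lower bounds of its backward arcs to theirs. The proof in [7], the only one we know of, starts from an unknown optimum solution. An exchange lemma determines the direction in which each bound moves. A second lemma, proved in four cases, limits the effect of changing one bound on the maximum flow value. The maximum flows of the initial and the modified network are then compared.

The proof given here needs neither lemma, no flow in a competing network, and no prior knowledge that an optimum exists. The given cut is compared with one fixed minimum cut of the initial network. The gap between their capacities has to be closed, and changing a bound by $\varepsilon$ closes at most $\varepsilon$ of it. The solution described above costs exactly this gap.

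Both ingredients have a history. Lemma 1 below and its proof are due to Ford and Fulkerson [8]. The optimality gap is a known lower bound in $l_1$ inverse optimization. Bérczi et al. [9, Lemma 4] state it for general set systems, and they match it with an optimum dual solution for shortest paths and bipartite matchings, in results that they attribute to Hajdu. For earlier treatments of such 0–1 problems see [4,5,10]. The bound is not always attained, as Frank and Horváth [11] show for arborescences. Our contribution is to apply it to IMCUL1, with the two bounds of an arc as separate coordinates, where it replaces the whole optimality argument of [7].

Section 2 collects the facts about flows and cuts that are needed. Section 3 proves the theorem and derives its consequences. Section 4 works through an example, and Section 5 concludes.

## 2. Minimum Cut and Maximum Flow

Let $G=(V,A,c,l,s,t)$ be a directed network with $n$ nodes, $m$ arcs, source $s$, sink $t\ne s$, and real bounds $0\le l(a)\le c(a)$ on each arc $a$. Its *bound vector* is $w=(c,l)\in\mathbb R^{2m}$.

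A *flow* is a function $f:A\to\mathbb R$ for which inflow equals outflow at every node other than $s$ and $t$. Its *value* $v(f)$ is the net outflow from $s$. The flow is *feasible* for $w$ if $l\le f\le c$. A *maximum flow* is a feasible flow of largest value. As in [7], we assume that $G$ has a feasible flow of positive value.

A *cut* is specified by a set $Z\subset V$ with $s\in Z$ and $t\in\overline Z=V-Z$. We write $(Z,\overline Z)$ for the set of arcs leaving $Z$ and $(\overline Z,Z)$ for the set of arcs entering it. A function applied to a set of arcs means its sum over that set. The *capacity* of $Z$ under $w$ is

$$w[Z]=c(Z,\overline Z)-l(\overline Z,Z). \tag{1}$$

The same formula defines $u[Z]$ for every $u\in\mathbb R^{2m}$. A *minimum cut* is a cut of least capacity.

For any flow $f$, adding the net outflows of the nodes of $Z$ gives $v(f)=f(Z,\overline Z)-f(\overline Z,Z)$. Hence, for every bound vector, every flow and every cut,

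$$w[Z]-v(f)=\sum_{a\in(Z,\overline Z)}\bigl(c(a)-f(a)\bigr)+\sum_{a\in(\overline Z,Z)}\bigl(f(a)-l(a)\bigr). \tag{2}$$

If $f$ is feasible for $w$, all terms on the right are nonnegative.

**Lemma 1** (Ford and Fulkerson [8])**.** *If $f$ is a maximum flow, then there is a cut $Y$ with $w[Y]=v(f)$.*

**Proof.** Let $Y$ be the set of nodes reachable from $s$ by moving forward along arcs with $f<c$ and backward along arcs with $f>l$. Suppose that a simple path of this kind reaches $t$. Adding a small $\varepsilon>0$ to $f$ on its forward arcs and subtracting $\varepsilon$ on its backward arcs gives a feasible flow of larger value, which is impossible. So $Y$ is a cut. By its definition, $f=c$ on $(Y,\overline Y)$ and $f=l$ on $(\overline Y,Y)$, so the right side of (2) is zero for $Z=Y$. □

## 3. The Inverse Minimum Cut Problem with Lower and Upper Bounds

Fix a cut $X$. Let $Q$ be the set of bound vectors $w'=(c',l')$ with $0\le l'\le c'$ that admit a feasible flow and under which $X$ is a minimum cut. IMCUL1 is the problem

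$$\min_{w'\in Q}\ \|w-w'\|_1,\qquad \|w-w'\|_1=\sum_{a\in A}|c(a)-c'(a)|+\sum_{a\in A}|l(a)-l'(a)|.$$

**Theorem 1** ([7], Theorem 3 and Corollary 1)**.** *Let $f$ be any maximum flow in $G$, and define $w^*=(c^*,l^*)$ by*

$$c^*(a)=\begin{cases}f(a),&a\in(X,\overline X),\\ c(a),&\text{otherwise,}\end{cases}\qquad l^*(a)=\begin{cases}f(a),&a\in(\overline X,X),\\ l(a),&\text{otherwise.}\end{cases} \tag{3}$$

*Then $w^*$ is an optimum solution of IMCUL1, and $\|w-w^*\|_1=w[X]-v(f)$.*

**Proof.** Since $0\le l^*\le f\le c^*$, identity (2) for $w^*$ gives $w^*[Z]\ge v(f)$ for every cut $Z$, with equality for $Z=X$. Thus $w^*\in Q$. The changes made in (3) are exactly the terms of (2) for $w$ and $Z=X$, so $\|w-w^*\|_1=w[X]-v(f)$.

Take $Y$ from Lemma 1 and consider the linear function $D(u)=u[X]-u[Y]$. In (1), each upper bound has coefficient $0$ or $1$, and each lower bound has coefficient $0$ or $-1$. So all coefficients of $D$ lie in $\{-1,0,1\}$. Every $w'\in Q$ has $D(w')\le0$, because $X$ is a minimum cut under $w'$. Therefore

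$$\|w-w^*\|_1=w[X]-v(f)=D(w)\le D(w-w')\le\|w-w'\|_1. \tag{4}$$

□

**Remark 1.** The only property of $w'$ used in (4) is $w'[X]\le w'[Y]$. The theorem therefore remains true if the conditions $0\le l'\le c'$ and the existence of a feasible flow are dropped from $Q$. It also remains true if that flow is required to have positive value, as in [7], since $f$ is such a flow for $w^*$.

**Remark 2.** Any proof of Theorem 1 also proves Lemma 1. Indeed, if $X$ is already a minimum cut, the optimum distance is zero, and the theorem gives $w[X]=v(f)$.

The statements of [7] about arbitrary optimum solutions (Lemma 1 and Corollary 2 there) were not needed above. They follow from the case of equality in (4).

**Corollary 1.** *Let $w'=(c',l')$ be any optimum solution of IMCUL1, and let $f'$ be a maximum flow for $w'$.*

*(a) We have $c'\le c$ on $(X,\overline X)$ and $c'\ge c$ elsewhere, and $l'\ge l$ on $(\overline X,X)$ and $l'\le l$ elsewhere.*

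*(b) The total absolute change of the bounds that do not occur in $w[X]$ is $v(f')-v(f)$.*

**Proof.** Equality holds in (4), so a bound can decrease only if its coefficient in $D$ is $1$, and can increase only if that coefficient is $-1$. The coefficient of $c(a)$ is nonnegative on $(X,\overline X)$ and nonpositive elsewhere. The coefficient of $l(a)$ is nonpositive on $(\overline X,X)$ and nonnegative elsewhere. This proves (a).

By (a), the bounds occurring in $w[X]$ change by $w[X]-w'[X]$ in total. Since $X$ is a minimum cut under $w'$, Lemma 1 and (2) give $w'[X]=v(f')$. Subtracting $w[X]-v(f')$ from the whole change $w[X]-v(f)$ proves (b). □

Theorem 1 establishes the correctness of the algorithm of [7].

**Algorithm AIMCUL1**

1. Find a maximum flow $f$ in $G$.
2. Return the vector $w^*$ given by (3).

**Theorem 2** ([7], Theorem 4)**.** *AIMCUL1 can be implemented in $O(nm)$ time.*

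**Proof.** Discard isolated nodes, so that $n\le 2m$. A maximum flow with lower bounds can be found by two maximum flow computations with zero lower bounds, in networks with $O(n)$ nodes and $O(n+m)$ arcs [12, Section 6.7]. Each takes $O(nm)$ time, by the algorithm of Orlin [13] combined with that of King et al. [14]. Step 2 takes $O(m)$ time. □

## 4. Example

Consider the network on the nodes $s,1,2,t$ in Table 1, with the given cut $X=\{s,1\}$. Its capacity is $w[X]=6+7-1=12$. The flow $f$ has value $6$. It is maximum because the cut $Y=\{s,2\}$ has capacity $1+3+2=6$.

**Table 1.** Initial bounds, a maximum flow, and the modified bounds (changes in bold).

| Arc | $l$ | $c$ | $f$ | $l^*$ | $c^*$ |
|---|---|---|---|---|---|
| $(s,1)$ | 0 | 1 | 1 | 0 | 1 |
| $(s,2)$ | 1 | 6 | 5 | 1 | **5** |
| $(2,1)$ | 1 | 3 | 3 | **3** | 3 |
| $(1,t)$ | 0 | 7 | 4 | 0 | **4** |
| $(2,t)$ | 1 | 2 | 2 | 1 | 2 |

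Formula (3) changes the bounds by $1+2+3=6$ in total, and $w^*[X]=5+4-3=6=v(f)$. No smaller change is enough, because

$$D(w)=c(s,2)+c(1,t)-l(2,1)-c(s,1)-c(2,1)-c(2,t)$$

equals $6$ and has to become nonpositive. The arc $(2,1)$ crosses the two cuts in opposite directions. It contributes to $D$ twice, but through different bounds, so no coefficient exceeds $1$ in absolute value.

The freedom to change lower bounds is what makes the gap attainable. Take the path $s\to2\to1\to t$ with unit capacities and zero lower bounds, again with $X=\{s,1\}$. The gap is $1$, and raising $l(2,1)$ to $1$ closes it. If only the capacities may change, and they must stay nonnegative, then comparison with the cuts $\{s\}$ and $\{s,1,2\}$ forces $c'(1,t)=c'(s,2)=0$, at cost $2$.

## 5. Conclusions

The theorem of Deaconu and Ciupala follows from the augmenting path argument, identity (2) and the single chain of inequalities (4). One maximum flow supplies both the optimum solution and a cut that certifies its optimality. The argument depends on every bound having the same cost per unit of change, and it does not settle the problem for weighted $l_1$ distances or for other norms.
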